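# The Exact Universal Regret Lower Bound in Combinatorial Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider full-information online learning over a set $\mathcal X\subseteq\{0,1\}^d$, with linear losses that lie in $[-1,1]$ on $\mathcal X$. Fan, Maiti, Jamieson, Ratliff and Farina showed that every such problem has minimax regret $\Omega(\sqrt{T\log|\mathcal X|/\log d})$. We determine the best possible bound of this kind, including its leading constant. If $\mathcal X$ has $N$ elements and rank $r$, its minimax regret is at least
$$(1-o(1))\sqrt{2T\Psi},\qquad \Psi=\max\{\ln r,\ rp(1-p)\},$$
as $r$ and $T/\Psi$ grow, where $p$ has binary entropy $(\ln N)/r$. Explicit sets attain this bound for every feasible pair $(N,r)$. It follows that $N$ actions force regret $(1-o(1))\sqrt{2T}(\ln N)^{1/4}$ in any dimension, and that Hedge is optimal up to a constant whenever $N$ is polynomial in $r$. We also find the worst-case suboptimality factor of Hedge. It is $(1+o(1))\sqrt{\ln d}$ in dimension $d$, and $(1+o(1))(\ln N)^{1/4}$ over sets of size $N$.

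## 1 Introduction

With $N$ experts and losses in $[-1,1]$, the Hedge algorithm [11] has regret at most $\sqrt{2T\ln N}$ over $T$ rounds, and the constant is asymptotically optimal [6]. In combinatorial settings the experts are the points of a set $\mathcal X\subseteq\{0,1\}^d$, such as paths, matchings or $m$-sets. Their losses must then be linear, which can make the problem easier.

Fan et al. [8] limited how much easier it can become. Their main theorem gives regret $\Omega(\max\{\sqrt{T\log N/\log d},\sqrt T\})$ on every set of size $N\ge2$. They showed that this order is attained by $m$-sets with $\log d\le m\le\sqrt d$. Outside that range the bound can be weak. It is only $\Omega(\sqrt T)$ for every set of polynomial size, including the experts problem itself. It also leaves open whether arbitrarily large decision sets can have regret $O(\sqrt T)$. We therefore study the following question:

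> *Exactly how small can the minimax regret of a combinatorial set of given size and dimension be?*

### 1.1 Our Contributions

Let $h$ be the binary entropy in nats, and define $g:[0,\ln2]\to[0,1/4]$ by $g(h(p))=p(1-p)$. For a set with $N$ elements and rank $r=\dim\operatorname{span}\mathcal X$, put
$$\Psi(N,r):=\max\Big\{\ln r,\ r\,g\Big(\frac{\ln N}{r}\Big)\Big\}=\Theta\Big(\ln r+\frac{\ln N}{\ln(r/\ln N)}\Big).$$

- **An exact universal lower bound.** Theorem 3.5 shows that every decision set has minimax regret at least $(1-o(1))\sqrt{2T\Psi(N,r)}$. Theorem 4.1 gives a matching set for all $r\le N\le2^r$.
- **A dimension-free bound.** Corollary 4.2 gives the exact answer in the parameters $(N,d)$ of [8]. It is never below $(1-o(1))\sqrt{2T}(\ln N)^{1/4}$.
- **The exact suboptimality of Hedge.** Corollary 4.4 determines the largest ratio between the regret of optimally tuned Hedge and the minimax regret.

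The table compares the lower bounds. Each entry in the last column is the smallest minimax regret in its regime, up to a factor $1+o(1)$.

| Regime | Fan et al. [8] | This paper |
|---|---|---|
| rank $d$ and $N=d^{O(1)}$ | $\Omega(\sqrt T)$ | $\sqrt{2T\ln d}$ |
| $N$ given, $d$ unrestricted | $\Omega(\sqrt T)$ | $\sqrt{2T}\,(\ln N)^{1/4}$ |
| $\ln^2d\le\ln N\le d^{o(1)}$ | $\Omega(\sqrt{T\ln N/\ln d})$ | $\sqrt{2T\ln N/\ln d}$ |
| $\ln N=d\,h(p)$, $p$ fixed | $\Omega(\sqrt{Td/\ln d})$ | $\sqrt{2Td\,p(1-p)}$ |

### 1.2 Related Works

**Lower Bounds from Shattering.** The proof in [8] applies the Sauer–Shelah lemma and places random losses on a shattered set of coordinates. A more careful use of that lemma gives the order of the second term of $\Psi$, but not its constant. Ben-David, Pál and Shalev-Shwartz [4] play in phases along a Littlestone tree, and Filmus et al. [10] obtain exact mistake bounds from random walks on such trees. Our splitting trees extend the construction of [4]. The walk inside each phase is a small-step form of pivotal sampling, also called dependent rounding [7, 20].

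**Sequential Complexity.** Minimax regret is governed by martingale quantities [16], and suitable regularizers attain it up to logarithmic or constant factors [19, 12]. These results do not evaluate it in terms of $N$ and $r$.

**Subspaces of $\ell_\infty^N$.** The linear losses on $\mathcal X$ form an $r$-dimensional subspace of $\ell_\infty^N$. Figiel and Johnson [9], Bourgain [5], and Schechtman and Tomczak-Jaegermann [18] found copies of $\ell_\infty^m$ in such subspaces. In [18], $m$ is of order $\sqrt r/(\log N\log\log N)$. Altschuler and Tikhomirov [2] recently obtained $m$ of order $(r/\log N)^{1/4}$.

Although we have not seen them applied to regret, these embeddings and the Sauer–Shelah lemma would give the order of the first term of $\Psi$. They lose at least a factor $\sqrt2$ in the regret, and for general subspaces $m$ cannot exceed order $\sqrt r$ [9]. We borrow the sampling and greedy blocking argument of [5, 18]. We reach $m=r^{1-o(1)}$ by controlling most sign patterns instead of all of them.

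## 2 Preliminaries

In round $t$ the learner draws $x_t\in\mathcal X$, pays $\langle x_t,y_t\rangle$, and observes $y_t$. As in [8], the loss vectors belong to
$$\mathcal Y:=\{y\in\mathbb R^d:\ |\langle x,y\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
The minimax regret is
$$R_T(\mathcal X):=\inf_{\mathrm{Alg}}\ \sup_{y_1,\dots,y_T\in\mathcal Y}\ \mathbb E\Big[\sum_{t=1}^T\langle x_t,y_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle x,y_t\rangle\Big].$$

If $\mathcal X$ has rank $r$, the projection onto some $r$ coordinates is injective on its span. This projection preserves both $N$ and the available loss functions. We may therefore assume that $\mathcal X$ is a spanning subset of $\{0,1\}^r$. In particular, $r\le N\le2^r$.

**The Hedge Algorithm.** Hedge with rate $\eta>0$ plays $x$ with probability proportional to $\exp(-\eta\sum_{s<t}\langle x,y_s\rangle)$. Let $H_T(\mathcal X)$ be the infimum over $\eta$ of its worst-case expected regret. Then $H_T(\mathcal X)\le\sqrt{2T\ln N}$ [6].

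**Proximal Methods.** Suppose $\varphi\ge0$ is differentiable and $1$-strongly convex on a compact convex set $K$, for a norm with dual $\|\cdot\|_*$. Online Mirror Descent (OMD) with unit step size, started at the minimizer of $\varphi$, has regret at most
$$\max_K\varphi+\frac12\sum_{t=1}^T\|y_t\|_*^2\tag{1}$$
against $K$ [14]. A point in the convex hull of $\mathcal X$ is played by sampling an action with that mean.

**Martingale Adversaries.** Let
$$W_T(\mathcal X):=\sup\ \mathbb E\max_{x\in\mathcal X}\sum_{t=1}^T\langle x,y_t\rangle,$$
where the supremum is over $\mathcal Y$-valued martingale difference sequences.

**Lemma 2.1.** *The following hold.*

1. $R_T\ge W_T$.
2. *If $T\le T_0$, then $W_T\ge TW_{T_0}/(2T_0)$.*
3. *If $N\ge2$, then $W_T\ge\sqrt{T/8}$.*

*Proof.* Every learner has expected loss zero against the losses $-y_t$, drawn in advance. This proves (1). For (2), cut a sequence of length $T_0$ into at most $2T_0/T$ pieces of length at most $T$, and maximize over each piece separately. For (3), put independent signs on a nonconstant coordinate and apply Khintchine's inequality. ∎

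**General Notation.** We write $x[B]$ for the restriction of $x$ to the coordinates in $B$, $e_i$ for a standard basis vector, and $\mathbf 1_S$ for an indicator vector. The expected maximum of $m$ independent simple random walks after $T$ steps is denoted by $E_{m,T}$. The properties of $g$ that we need are in Lemma D.1.

## 3 The Exact Universal Lower Bound

We build one adversary for each term of $\Psi$. The proofs of Proposition 3.1 and Lemmas 3.3 and 3.4 are in Appendix A.

### 3.1 Regret from the Rank

A set with few points relative to its rank is almost as hard as an experts problem with $r^{1-o(1)}$ experts. This holds for real vectors too, with $\mathcal Y$ and $W_T$ defined as above.

**Proposition 3.1.** *Let $\mathcal X\subset\mathbb R^r$ be a spanning set of $N$ points, and let $\varepsilon\in(0,1)$. If $m$ is an integer with*
$$1\le m\le\frac{\varepsilon^4r}{32(\ln N+4)^5},$$
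*then $W_T(\mathcal X)\ge E_{m,T}-5\varepsilon\sqrt{2T\ln m}$ for every $T$.*

### 3.2 Regret from the Cardinality

For every Boolean set, $\mathcal Y$ contains the vectors $\pm e_i$ and also the differences $e_i-e_j$. A difference moves two coordinates in one round, which gains a factor $\sqrt2$. The following structure lets the adversary use differences.

**Definition 3.2.** A *splitting tree* of width $n\ge2$ is a finite rooted tree whose nodes are labelled by nonempty subsets of $\mathcal X$, with root $\mathcal X$. Each internal node $A$ is of one of two kinds.

- A *coordinate split* specifies a coordinate $i$. Its children are $\{x\in A:x[i]=b\}$ for $b=0,1$. Its weight is $1/8$.
- A *block split* specifies a set $B$ of $n$ coordinates and an integer $0\le k\le n$. Its children are $\{x\in A:x[B]=a\}$ for all $a\in\{0,1\}^B$ with exactly $k$ ones. Its weight is $k(n-k)/n$.

The *value* of the tree is the least total weight of a path from the root to a leaf.

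**Lemma 3.3.** *Let $\varepsilon\in(0,1)$ and $V\ge4n/\varepsilon^2$. If $\mathcal X$ has a splitting tree of width $n$ and value at least $V$, then*
$$W_T(\mathcal X)\ge(1-2\varepsilon)\sqrt{2TV}\qquad\text{for all }T\ge8n^2V/\varepsilon^2.$$

The next statement takes the place of the Sauer–Shelah lemma.

**Lemma 3.4.** *For every $\varepsilon\in(0,1/8)$ there is an $n_\varepsilon$ such that the following holds for all sufficiently large $r$. Every $\mathcal X\subseteq\{0,1\}^r$ with $N\ge r$ elements has a splitting tree of width at most $n_\varepsilon$ and value at least $(1-4\varepsilon)\,r\,g((\ln N)/r)$.*

### 3.3 The Main Theorem

**Theorem 3.5.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $r_\varepsilon$ such that every $\mathcal X\subseteq\{0,1\}^d$ with $N$ elements and rank $r\ge r_\varepsilon$ satisfies*
$$R_T(\mathcal X)\ge\min\Big\{c_\varepsilon T,\ (1-\varepsilon)\sqrt{2T\,\Psi(N,r)}\Big\}\qquad\text{for all }T\ge1.$$
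*Moreover, for every rank and every $N\ge2$, we have $R_T(\mathcal X)\ge\Omega(\min\{T,\sqrt{T\Psi(N,r)}\})$.*

A term linear in $T$ is needed, since regret never exceeds $2T$.

*Proof.* Take $\varepsilon<1/8$ and $r$ large. We first find $C=C(\varepsilon)\ge1$ such that
$$W_T\ge(1-7\varepsilon)\sqrt{2T\Psi}\qquad\text{for }T\ge C\Psi.\tag{2}$$

Suppose that $\Psi=\ln r$. Lemma D.1(3) then gives $\ln N\le2\ln^2r$. Hence the largest $m$ allowed in Proposition 3.1 has $\ln m=(1-o(1))\ln r$. For large $C$, Lemma C.2 gives $E_{m,T}\ge(1-\varepsilon)\sqrt{2T\ln m}$, and (2) follows.

Otherwise $\Psi=r\,g((\ln N)/r)>\ln r$. Lemma 3.4 supplies a tree of value at least $V=(1-4\varepsilon)\Psi$, and $V\ge4n_\varepsilon/\varepsilon^2$ for large $r$. Lemma 3.3 gives (2) once $C\ge8n_\varepsilon^2/\varepsilon^2$.

For $T<C\Psi$, apply Lemma 2.1(2) with $T_0=\lceil C\Psi\rceil\le2C\Psi$. This gives $W_T\ge(1-7\varepsilon)T/(2\sqrt C)$. Since $R_T\ge W_T$, rescaling $\varepsilon$ proves the first claim.

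The second claim follows from the first when $r\ge r_{1/2}$. For smaller $r$, $\Psi$ is bounded and Lemma 2.1(3) applies. ∎

## 4 The Easiest Decision Sets

We now show that Theorem 3.5 is asymptotically tight for every pair $(N,r)$. The proofs of Theorems 4.1 and 4.3 are in Appendix B.

### 4.1 The Regret Upper Bound

Take a Sylvester–Hadamard matrix whose order lies in $[r,2r)$, and keep its first $r$ columns. Let $\mathcal C\subseteq\{0,1\}^r$ consist of the vectors $(\mathbf 1\pm a)/2$, where $a$ ranges over the rows. Then $|\mathcal C|<4r$. Define $\mathcal X_{N,r}$ as follows.

- If $N<5r$, take $e_1,\dots,e_r$ and any $N-r$ further points of the cube.
- If $N\ge5r$, list $\mathcal C$ first and then the rest of the cube by increasing Hamming weight. Take the first $N$ points.

In both cases the set contains $e_1,\dots,e_r$, so it has rank $r$. The vectors of low weight play the role of the $m$-sets in [8]. The code $\mathcal C$ forces $\|y\|_2\le2$. This excludes the widely spread losses that cause the $\log(d/m)$ term in the regret of $m$-sets.

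**Theorem 4.1.** *For all integers $2\le r\le N\le2^r$ and $T\ge1$,*
$$R_T(\mathcal X_{N,r})\le\sqrt{2T\,\Psi(N,r)}+O\big(\sqrt T\,\Psi(N,r)^{1/4}\big).$$

Minimizing over the rank gives the exact form of the main theorem of [8].

**Corollary 4.2.** *Let $N\le2^d$ and $\Psi_*:=\max\{\sqrt{\ln N},\ d\,g((\ln N)/d)\}$. As $N\to\infty$ and $T/\Psi_*\to\infty$, uniformly in $d$,*
$$\min_{\mathcal X\subseteq\{0,1\}^d,\ |\mathcal X|=N}R_T(\mathcal X)=(1+o(1))\sqrt{2T\Psi_*}.$$

*Proof.* The rank $r\ge\log_2N$ tends to infinity. Since $r\le d$, Lemma D.1(1) gives $\Psi(N,r)\ge d\,g((\ln N)/d)$. Lemma D.1(3) gives $\Psi(N,r)\ge(1-o(1))\sqrt{\ln N}$. Theorem 3.5 now proves the lower bound.

For the upper bound, take $r=\min\{d,\lceil e^{\sqrt{\ln N}}\rceil\}$. For large $N$ we have $r\le N\le2^r$, and $\ln r\le(1+o(1))\sqrt{\ln N}$. If $r<d$, then $r\,g((\ln N)/r)=(1+o(1))\sqrt{\ln N}$ by Lemma D.1(2). Thus $\Psi(N,r)\le(1+o(1))\Psi_*$ whether or not $r=d$. Apply Theorem 4.1 and pad with zero coordinates. ∎

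### 4.2 The Regret Lower Bound of Hedge

Hedge gains essentially nothing from the structure of these sets.

**Theorem 4.3.** *If $5r\le N<2^r$, then*
$$\liminf_{T\to\infty}\frac{H_T(\mathcal X_{N,r})}{\sqrt T}\ge\sqrt{2\ln(N/2)}.$$

For $N\ge2$, define the suboptimality factor $\rho(\mathcal X):=\limsup_{T\to\infty}H_T(\mathcal X)/R_T(\mathcal X)$.

**Corollary 4.4.**

1. *As $r\to\infty$, every set of size $N$ and rank $r$ has $\rho\le(1+o(1))\sqrt{\ln N/\Psi(N,r)}$. For $5r\le N<2^r$, the set $\mathcal X_{N,r}$ attains this bound up to a factor $1+o(1)$.*
2. *In particular, $\rho\le(1+o(1))\sqrt k$ whenever $N\le r^k$.*
3. *As $N\to\infty$, the supremum of $\rho$ over sets of size $N$ is $(1+o(1))(\ln N)^{1/4}$.*
4. *As $d\to\infty$, the maximum of $\rho$ over subsets of $\{0,1\}^d$ is $(1+o(1))\sqrt{\ln d}$.*

*Proof.* Part (1) combines $H_T\le\sqrt{2T\ln N}$ with Theorems 3.5, 4.1 and 4.3. Part (2) uses $\Psi\ge\ln r$.

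The upper bounds in (3) and (4) follow from (1) and Lemma D.1(3). In (4), sets of bounded rank have bounded $\rho$ by Lemma 2.1(3).

For equality in (3), take $r=\lceil e^{\sqrt{\ln N}}\rceil$, so that $\Psi\sim\sqrt{\ln N}$. For equality in (4), take $r=d$ and $N=\lceil e^{\ln^3d}\rceil$, so that $\Psi\sim\ln^2d$. ∎

## 5 Conclusion and Future Works

The least minimax regret of a combinatorial set with $N$ actions and rank $r$ is asymptotically $\sqrt{2T\Psi(N,r)}$. This also determines how far from optimal Hedge can be.

Two quantitative questions remain. When $\ln N$ is proportional to $r$, our proof uses compactness and gives no explicit rate for the $o(1)$ term. When $T=O(\Psi)$, we determine the order of the regret but not its constant.

## A Deferred Proofs from Section 3

### Proof of Proposition 3.1

Steps 1 to 3 follow [5, 18], except that the small entries are controlled in $\ell_2$ rather than $\ell_1$. Set
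$$s:=\ln N+4,\qquad q:=\frac{\varepsilon^3}{8s^3}.$$
The hypothesis on $m$ gives $qr\ge4s^2m/\varepsilon\ge64$.

**Step 1: a Dvoretzky–Rogers system.** The quantity $W_T$ is unchanged when an invertible linear map is applied to $\mathcal X$. By Lemma C.1 we may assume that $\|x\|_2\le1$ on $\mathcal X$, and that $\mathbb E_\pi xx^\top=\mathrm{Id}/r$ for some distribution $\pi$ on $\mathcal X$.

We choose orthonormal vectors $a_1,\dots,a_{\lceil r/2\rceil}$ in turn. Let $\Pi$ be the projection onto the orthogonal complement of the vectors already chosen. Since $\mathbb E_\pi\|\Pi x\|_2^2\ge1/2$, some $x\in\mathcal X$ has $\|\Pi x\|_2\ge1/2$. The next vector is $\Pi x/\|\Pi x\|_2$. Thus
$$\max_{x\in\mathcal X}|\langle x,a_i\rangle|\ge\tfrac12\ \text{ for all }i,\qquad\sum_i\langle x,a_i\rangle^2\le1\ \text{ for all }x\in\mathcal X.\tag{3}$$

**Step 2: sampling.** Let $I$ contain each index independently with probability $q$. Since $\mathbb E|I|\ge qr/2\ge32$, Chebyshev's inequality gives $|I|\ge qr/4$ with probability at least $7/8$. Put
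$$Z_x:=\sum_{i\in I}\min\{1,\langle x,a_i\rangle^2/q\}.$$
By (3), $\mathbb EZ_x\le1$. Independence and the bound $e^z\le1+(e-1)z$ on $[0,1]$ give $\mathbb Ee^{Z_x}\le e^{e-1}$. So the probability that some $Z_x$ exceeds $s$ is at most $Ne^{e-1-s}<1/8$. Fix $I$ with $|I|\ge qr/4\ge s^2m/\varepsilon$ and $Z_x\le s$ for all $x$.

For $i\in I$, write $\langle x,a_i\rangle=\alpha_i(x)+\beta_i(x)$. Here $\alpha_i(x)=\langle x,a_i\rangle$ if $\langle x,a_i\rangle^2>q$, and $\alpha_i(x)=0$ otherwise. For every $x\in\mathcal X$,
$$|\{i\in I:\alpha_i(x)\ne0\}|\le s,\qquad\sum_{i\in I}|\alpha_i(x)|\le\sqrt s,\qquad\sum_{i\in I}\beta_i(x)^2\le qs.\tag{4}$$
Also $\max_x|\alpha_i(x)|\ge1/2$ for every $i\in I$, because $q<1/4$.

**Step 3: greedy blocks.** Start with $U_1=I$. While $U_j$ is nonempty, let $x_j\in\mathcal X$ maximize $\sum_{i\in U_j}|\alpha_i(x)|$, and call the maximum $f_j$. Set
$$B_j:=\{i\in U_j:\alpha_i(x_j)\ne0\},\qquad U_{j+1}:=U_j\setminus B_j.$$
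By (4) there are at least $|I|/s\ge sm/\varepsilon$ steps, and $\sqrt s\ge f_1\ge f_2\ge\dots\ge1/2$.

The range $[1/2,\sqrt s]$ is covered by at most $1+\ln(2\sqrt s)/\varepsilon\le s/\varepsilon$ intervals of the form $((1-\varepsilon)z,z]$. Hence some $m$ consecutive values $f_j$ lie in one such interval. Renumber these steps as $1,\dots,m$, and define
$$b_j:=\frac1{f_1}\sum_{i\in B_j}\operatorname{sign}(\alpha_i(x_j))\,a_i.$$
Split the vector $(\langle x,b_j\rangle)_{j\le m}$ as $\bar\alpha(x)+\bar\beta(x)$, according to the contributions of the $\alpha_i$ and the $\beta_i$. The blocks are disjoint subsets of $U_1$, so the maximality of $f_1$ gives
$$\|\bar\alpha(x)\|_1\le1\ \text{ for all }x\in\mathcal X,\qquad\bar\alpha(x_j)[j]=f_j/f_1\ge1-\varepsilon.\tag{5}$$
In particular $\|\bar\alpha(x_j)-e_j\|_1\le2\varepsilon$. Using Cauchy–Schwarz within each block, together with $|B_j|\le s$ and $f_1\ge1/2$, we get
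$$\|\bar\beta(x)\|_2^2\le4s\cdot qs=\frac{\varepsilon^3}{2s}.$$

**Step 4: the losses.** Let $\xi$ be uniform on $\{\pm1\}^m$. Let $G$ be the event that $|\langle\bar\beta(x),\xi\rangle|\le\varepsilon$ for all $x\in\mathcal X$. Hoeffding's inequality gives
$$\mathbb P(G^c)\le2Ne^{-s/\varepsilon}\le2e^{-4/\varepsilon}\le\varepsilon^2.$$
Define
$$y:=\frac{\mathbf 1\{G\}}{1+\varepsilon}\sum_{j=1}^m\xi[j]\,b_j,\qquad\zeta[j]:=\xi[j]-(1+\varepsilon)\langle x_j,y\rangle.$$
By (5), $y\in\mathcal Y$. Both $y$ and $\zeta$ are odd functions of $\xi$, so they are symmetric random vectors. We have $\|\zeta\|_\infty\le3\varepsilon$ on $G$ and $\|\zeta\|_\infty=1$ off $G$. Hence $\mathbb E\|\zeta\|_\infty^2\le10\varepsilon^2$.

Take independent copies $(\xi_t,y_t,\zeta_t)$ for $t\le T$. Multiplying the $\zeta_t$ by fresh independent signs preserves their joint law. Applying the subgaussian maximal inequality to these signs gives
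$$\mathbb E\max_j\sum_t\zeta_t[j]\le\mathbb E\sqrt{2\ln m\sum_t\|\zeta_t\|_\infty^2}\le4\varepsilon\sqrt{2T\ln m}.$$
Therefore
$$(1+\varepsilon)W_T\ge\mathbb E\max_j\sum_t(\xi_t[j]-\zeta_t[j])\ge E_{m,T}-4\varepsilon\sqrt{2T\ln m}.$$
Since $0\le E_{m,T}\le\sqrt{2T\ln m}$, the claim follows. ∎

### Proof of Lemma 3.3

Let $1/\delta$ be the least multiple of $2n$ that is at least $\sqrt{T/(2V)}$. By the assumption on $T$,
$$\sqrt{T/(2V)}\le1/\delta\le(1+\varepsilon)\sqrt{T/(2V)}.\tag{6}$$

**The adversary.** The adversary descends the tree and spends one phase at each node. During a phase it maintains a point $z\in[0,1]^B$ and chooses a direction $w$ in each round.

- At a coordinate split, $B=\{i\}$, the initial point is $z=1/2$, and $w=e_i$.
- At a block split, the initial point is $z=(k/n)\mathbf 1$. The direction is $w=e_i-e_j$, where $i$ and $j$ are the first two fractional coordinates of $z$.

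While $z$ is not integral, the adversary draws a fresh uniform sign $\xi_t$ and sets
$$y_t:=\xi_tw\in\mathcal Y,\qquad z\leftarrow z+\xi_t\,\delta\,w/\|w\|_2^2.$$

In a block split the coordinates of $z$ always sum to $k$, so a nonintegral $z$ has two fractional coordinates. The coordinates of $z$ are multiples of the step size, which is $\delta$ or $\delta/2$, and so is $1$. Hence $z$ stays in $[0,1]^B$.

Once $z$ is integral it names a child, and the adversary moves to that child. It stops descending as soon as the total weight of the completed phases is at least $V$. Let $x_*$ be a fixed element of the node reached, and let $\tau$ be the total number of rounds used. We allow $\tau>T$, and we put $y_t=0$ for $t>\tau$. The $y_t$ form a martingale difference sequence.

**Length of a phase.** Let $Q(z)=\sum_{i\in B}z[i](1-z[i])\in[0,n/4]$. Each round lowers $Q$ by $\delta^2/\|w\|_2^2$ in conditional expectation. By optional stopping, the expected remaining length of a phase, from any position, is at most $n/(2\delta^2)$. In particular, every phase ends almost surely.

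Let phase $\ell$ have weight $v_\ell$ and length $\tau_\ell$, and let $\mathbb E_\ell$ denote expectation given the history at its start. The initial value of $Q$ is $1/4$ for a coordinate split and $k(n-k)/n$ for a block split. In both cases optional stopping gives $\mathbb E_\ell\tau_\ell=2v_\ell/\delta^2$. From $\tau_\ell^2\le2\sum_{j\ge0}(\tau_\ell-j)_+$ and the bound on the remaining length,
$$\mathbb E_\ell\tau_\ell^2\le\frac n{\delta^2}\,\mathbb E_\ell\tau_\ell=\frac{2nv_\ell}{\delta^4}.$$

**Total length.** Every weight is at most $n/4$, so $V\le\sum_\ell v_\ell\le2V$. The variable $D:=\sum_\ell(\tau_\ell-2v_\ell/\delta^2)$ is a sum of a bounded number of martingale differences. Hence $\mathbb ED^2\le4nV/\delta^4$. By (6), $\tau\ge2V/\delta^2+D\ge T+D$. It follows that
$$\mathbb E\min\{\tau,T\}\ge T-\mathbb E|D|\ge T-2\sqrt{nV}/\delta^2.\tag{7}$$

**The gain.** The event $\{\tau\ge t\}$ is determined before round $t$. On this event, let $B$ be the current block, and let $z$ and $z'$ be the positions before and after the round. The walk is a bounded martingale that ends at $x_*[B]$. Thus $\mathbb E[x_*[B]\mid\xi_1,\dots,\xi_t]=z'$. Moreover,
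$$\langle z',y_t[B]\rangle=\xi_t\langle z,w[B]\rangle+\delta.$$
Therefore $\mathbb E\langle x_*,y_t\rangle=\delta\,\mathbb P(\tau\ge t)$. Summing over $t\le T$ and using (6) and (7),
$$W_T\ge\delta T-\frac{2\sqrt{nV}}\delta\ge(1-\varepsilon)\sqrt{2TV}-2\sqrt{2Tn}.$$
The last term is at most $\varepsilon\sqrt{2TV}$, because $V\ge4n/\varepsilon^2$. ∎

### Proof of Lemma 3.4

Write $u:=(\ln N)/r$. We distinguish two regimes, separated by a constant $u_0=u_0(\varepsilon)>0$ that is chosen in the first.

**Sparse regime, $u\le u_0$.** Let $n:=\lceil1/\varepsilon\rceil$ and $\theta:=u/\ln^2(1/u)$. As $u\to0$, we have $\ln(1/\theta)\sim\ln(1/u)$ and $h(2\theta)=o(u)$. By Lemma D.1(2), we can choose $u_0$ so that every $u\le u_0$ satisfies
$$\theta\le\tfrac14,\qquad h(2\theta)\le\varepsilon u,\qquad\ln\frac1\theta\ge8\ln(4n),\qquad\frac u{\ln(1/\theta)}\ge(1-\varepsilon)g(u).\tag{8}$$

We claim that every $A\subseteq\{0,1\}^r$ with $\ln|A|>r\,h(2\theta)+\ln2$ admits one of the following:

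- (a) a coordinate split whose children have size at least $|A|/(4n)$;
- (b) a block split with $k\in\{1,n-1\}$ whose children have size at least $\theta|A|$.

Suppose (a) fails. Let $A_i$ be the set of points of $A$ at which coordinate $i$ takes its less frequent value. Then $|A_i|<|A|/(4n)$ for all $i$. Choose a set $J$ of coordinates that maximizes
$$\Big|\bigcup_{j\in J}A_j\Big|-\theta\,|A|\,|J|.$$
Comparing $J$ with the sets obtained by deleting or adding one coordinate gives
$$\Big|A_i\setminus\bigcup_{j\in J\setminus\{i\}}A_j\Big|\ge\theta|A|\quad(i\in J),\qquad\Big|A_i\setminus\bigcup_{j\in J}A_j\Big|\le\theta|A|\quad(\text{all }i).\tag{9}$$

Assume that $|J|<2n$. Then $A':=A\setminus\bigcup_{j\in J}A_j$ has at least $|A|/2$ points. By (9), each coordinate takes one of its values on at most a $2\theta$ fraction of $A'$. Subadditivity of entropy gives $\ln|A'|\le r\,h(2\theta)$, which contradicts the size of $A$.

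Hence $|J|\ge2n$. Choose a block $B\subseteq J$ of $n$ coordinates that share the same less frequent value. By (9), every pattern on $B$ in which this value occurs exactly once is taken by at least $\theta|A|$ points. This is (b), and the claim is proved.

Starting from $\mathcal X$, split in this way for as long as the claim applies. Children are proper subsets of their parent, so the tree is finite. For large $r$, every leaf satisfies $\ln|A|\le\varepsilon\ln N+\ln2\le2\varepsilon\ln N$.

Consider a node $A$ and any child $A''$. By (8), in both cases (a) and (b) the weight of $A$ is at least
$$\Big(1-\frac1n\Big)\frac{\ln(|A|/|A''|)}{\ln(1/\theta)}.$$
These bounds telescope along a path. The value of the tree is therefore at least
$$(1-\varepsilon)(1-2\varepsilon)\frac{\ln N}{\ln(1/\theta)}\ge(1-4\varepsilon)\,r\,g(u).$$

**Dense regime, $u>u_0$.** Choose $n\ge2$ with $\ln(2n+2)/n\le\varepsilon g(u_0)$. Let $M=M(n)$ be given by Lemma C.3, and assume that $r\ge M/(\varepsilon g(u_0))$.

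Consider a node $A$ at which at least $M$ coordinates have not been used by any ancestor. Apply Lemma C.3 to a uniform point of $A$, restricted to $M$ of these coordinates. Since $\binom nk\le e^{nh(k/n)}$, we obtain a block split in which every child $A''$ is nonempty and satisfies
$$\ln(|A|/|A''|)\le n\,h(k/n)+\ln(2n+2).$$
Continue until fewer than $M$ unused coordinates remain. Each leaf then has at most $2^M$ points.

A path from the root to a leaf has $L\le r/n$ splits, with parameters $k_1,\dots,k_L$. Summing the last inequality along the path gives
$$\bar u:=\frac nr\sum_{\ell=1}^Lh(k_\ell/n)\ge u-\frac Mr-\frac{\ln(2n+2)}n\ge u-2\varepsilon g(u_0).$$
The function $g$ is convex, increasing and $\frac12$-Lipschitz, with $g(0)=0$. So the weight of the path is
$$n\sum_{\ell=1}^Lg(h(k_\ell/n))\ge r\,g(\bar u)\ge r\big(g(u)-\varepsilon g(u_0)\big)\ge(1-\varepsilon)\,r\,g(u).$$

Taking $n_\varepsilon$ to be the larger of the two widths completes the proof. ∎

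## B Deferred Proofs from Section 4

### Proof of Theorem 4.1

Write $\mathcal X=\mathcal X_{N,r}$. If $N<5r$, Hedge has regret at most $\sqrt{2T\ln(5r)}\le\sqrt{2T\Psi}+O(\sqrt T)$. This suffices, since $\Psi\ge\ln2$.

Assume now that $N\ge5r$. Then $\mathcal X$ contains $\mathcal C$ and every vector of Hamming weight at most $1$. Let $m\ge1$ be the largest integer not exceeding $r/2$ such that $\mathcal X$ contains every vector of weight at most $m$. Put $v:=m(1-m/r)$ and $\mathcal X':=\mathcal X\setminus\mathcal C$.

**The parameters.** Lemma D.2 gives $\ln N\ge r\,h(m/r)-\ln(4m)$. As $g$ is increasing and $\frac12$-Lipschitz,
$$m/2\le v=r\,g(h(m/r))\le\Psi+\tfrac12\ln(4m).\tag{10}$$
In particular, $m=O(\Psi)$.

**The losses.** Let $y\in\mathcal Y$. Each Hadamard row $a$ is a difference of two points of $\mathcal C$, so $|\langle a,y\rangle|\le2$. The columns are orthogonal, so the average of $\langle a,y\rangle^2$ over the rows is $\|y\|_2^2$. Thus $\|y\|_2\le2$.

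Write $y=y'+y''$, where $y'$ keeps the entries of absolute value greater than $1/m$. Any set of at most $m$ entries of $y$ has sum in $[-1,1]$. Hence $y'$ has fewer than $m$ positive entries, and their sum is at most $1$. The same holds for $-y'$. Consequently
$$\|y'\|_2^2\le2,\qquad\|y''\|_4^2\le\|y''\|_\infty\|y''\|_2\le2/m.\tag{11}$$

**The actions.** Suppose first that $m<\lfloor r/2\rfloor$. By the ordering that defines $\mathcal X$, every $x\in\mathcal X'$ has weight at most $m+1\le r/2$. With $c=\frac{m+1}r\mathbf 1$,
$$\|x-c\|_2^2=\|x\|_1\Big(1-\frac{2(m+1)}r\Big)+\frac{(m+1)^2}r\le(m+1)\Big(1-\frac{m+1}r\Big)\le v+1.$$
If $m=\lfloor r/2\rfloor$, take $c=\frac12\mathbf 1$. Then $\|x-c\|_2^2=r/4\le v+1$. In both cases every $x\in\mathcal X'$ has weight at most $3m$, so $\|x\|_{4/3}^2\le(3m)^{3/2}$.

**The algorithm.** Run OMD on the convex hull of $\mathcal X'$. Like [8], we use a sum of two regularizers, with an $\ell_{4/3}$ term in place of their entropy:
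$$\varphi(x):=\frac{\|x-c\|_2^2}{2\eta_1}+\frac{3\|x\|_{4/3}^2}{2\eta_2}.$$
The function $\frac32\|x\|_{4/3}^2$ is $1$-strongly convex for $\|\cdot\|_{4/3}$ [3]. So $\varphi$ is $1$-strongly convex for the norm given by
$$\|z\|^2=\|z\|_2^2/\eta_1+\|z\|_{4/3}^2/\eta_2.$$
By Hölder's inequality, Cauchy–Schwarz and (11), the dual norm satisfies $\|y\|_*^2\le2\eta_1+2\eta_2/m$ on $\mathcal Y$. By (1), the regret against $\mathcal X'$ is at most
$$\frac{v+1}{2\eta_1}+\eta_1T+\frac{3(3m)^{3/2}}{2\eta_2}+\frac{\eta_2T}m.$$
For the best $\eta_1$ and $\eta_2$, this is at most $\sqrt{2T(v+1)}+6m^{1/4}\sqrt T$.

In parallel, run Hedge on $\mathcal C$. Combine the two learners with a second copy of Hedge, applied to their expected losses. Then
$$R_T(\mathcal X)\le\max\Big\{\sqrt{2T\ln(4r)},\ \sqrt{2T(v+1)}+6m^{1/4}\sqrt T\Big\}+\sqrt{2T\ln2}.$$
The theorem follows from $\ln r\le\Psi$, (10) and $m=O(\Psi)$. ∎

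### Proof of Theorem 4.3

Fan et al. [8] use a constant loss against small learning rates and an alternating loss against large ones. We concatenate the two so that their costs add.

The set $\mathcal X=\mathcal X_{N,r}$ contains all vectors of weight at most $1$, and it is not the whole cube. So an inclusion-minimal set $S$ with $\mathbf 1_S\notin\mathcal X$ contains two distinct elements $i$ and $j$. By minimality, $x^+:=\mathbf 1_S-e_j$ and $x^-:=\mathbf 1_S-e_i$ lie in $\mathcal X$. The vector $w:=e_i-e_j\in\mathcal Y$ satisfies $\langle x^\pm,w\rangle=\pm1$.

Define $z$ by letting $3rz$ equal $-1$ on $\{i,j\}$, $-2$ on the rest of $S$, and $3$ outside $S$. Then $\|z\|_1\le1$, so $z\in\mathcal Y$. The gap $\Delta(x):=\langle x-x^+,z\rangle$ vanishes at $x^\pm$. Since $\mathbf 1_S\notin\mathcal X$, it is at least $\gamma:=1/(3r)$ at every other point of $\mathcal X$.

Play $z$ for $T_1:=\lceil T^{3/4}\rceil$ rounds. Then play the pair $(w,-w)$ repeatedly, ending with a zero loss if one round is left over. We bound the regret against $x^+$.

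**Phase 1.** Let $P_\lambda(x)\propto e^{-\lambda\Delta(x)}$ on $\mathcal X$. The mean
$$\mathbb E_{P_\lambda}\Delta=-\frac{d}{d\lambda}\ln\sum_{x\in\mathcal X}e^{-\lambda\Delta(x)}$$
is nonincreasing in $\lambda$. The regret in this phase is $F(\eta)=\sum_{t=0}^{T_1-1}\mathbb E_{P_{\eta t}}\Delta$. It is therefore nonincreasing in $\eta$, and
$$F(\eta)\ge\frac1\eta\int_0^{\eta T_1}\mathbb E_{P_\lambda}\Delta\,d\lambda\ge\frac1\eta\ln\frac N{2+Ne^{-\gamma\eta T_1}}.$$

**Phase 2.** Hedge starts every pair with the distribution $P_{\eta T_1}$. Let $P'_\lambda(x)\propto P_{\eta T_1}(x)e^{-\lambda\langle x,w\rangle}$. Over one pair, $x^+$ pays zero and Hedge pays
$$\mathbb E_{P'_0}\langle x,w\rangle-\mathbb E_{P'_\eta}\langle x,w\rangle=\int_0^\eta\operatorname{Var}_{P'_\lambda}\langle x,w\rangle\,d\lambda\ge0.$$

**Combining the phases.** Let $T\to\infty$. Uniformly over $\eta\ge T^{-2/3}$, we have $\eta T_1\to\infty$, so $P_{\eta T_1}$ tends to the uniform distribution on $\{x^+,x^-\}$. The variance above is then $1-o(1)$, uniformly over $\lambda\le T^{-1/3}$. For these $\eta$, the regret is at least
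$$(1-o(1))\Big(\frac{\ln(N/2)}\eta+\frac T2\min\{\eta,T^{-1/3}\}\Big).$$
If $\eta\le T^{-1/3}$, the AM–GM inequality bounds this below by $(1-o(1))\sqrt{2T\ln(N/2)}$. If $\eta>T^{-1/3}$, it is $\Omega(T^{2/3})$. Finally, if $\eta<T^{-2/3}$, the regret is at least $F(T^{-2/3})=\Omega(T^{2/3})$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Kiefer and Wolfowitz [13]). *Every finite spanning set $\mathcal X\subset\mathbb R^r$ carries a distribution $\pi$ such that $\Sigma=\mathbb E_\pi xx^\top$ is invertible and $x^\top\Sigma^{-1}x\le r$ for all $x\in\mathcal X$.*

**Lemma C.2** (from Orabona and Pál [15, Theorem 7]). *For every $\varepsilon>0$ there is a $C$ such that $E_{m,T}\ge(1-\varepsilon)\sqrt{2T\ln m}$ whenever $m\ge C$ and $T\ge C\ln m$.*

The next lemma is a finite form of the known principle that long sequences contain nearly exchangeable subsequences; see [1]. We derive it from Ryll-Nardzewski's theorem [17]. That theorem says that an infinite random sequence is exchangeable if, for every $j$, all its increasing $j$-tuples have the same law.

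**Lemma C.3.** *For every $n$ there is an $M\ge n$ with the following property. For every random vector $x\in\{0,1\}^M$, there are a set $B$ of $n$ coordinates and an integer $0\le k\le n$ such that*
$$\mathbb P(x[B]=a)\ge\frac1{2(n+1)\binom nk}\qquad\text{for all }a\in\{0,1\}^B\text{ with }k\text{ ones}.$$

*Proof.* Suppose there is a counterexample for every $M\ge n$. Fix $l\ge n$, and partition the laws on $\{0,1\}^l$ into finitely many cells of total variation diameter at most $1/l$. Colour each increasing $l$-tuple of coordinates by the cell that contains its law. By Ramsey's theorem, a large enough counterexample has $2l$ coordinates whose $l$-tuples all have one colour. Let $\nu_l$ be the law of the first $l$ of these coordinates, padded with zeros to a law on $\{0,1\}^{\mathbb N}$.

An increasing $j$-tuple among the first $l$ coordinates extends to an increasing $l$-tuple by appending some of the last $l$. Hence any two such $j$-tuples have laws within $1/l$ of each other. By compactness, a subsequence of $(\nu_l)$ converges weakly to some $\nu$. By Ryll-Nardzewski's theorem, $\nu$ is exchangeable.

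For some $k$, the first $n$ coordinates contain exactly $k$ ones with $\nu$-probability at least $1/(n+1)$. This probability is shared equally among the $\binom nk$ patterns. Far enough along the subsequence, $\nu_l$ gives each of these patterns at least half of its $\nu$-probability. This contradicts the choice of the counterexample. ∎

## D Numerical Lemmas

**Lemma D.1.**

1. *The function $g$ is increasing, convex and $\frac12$-Lipschitz, with $g(0)=0$. Hence $g(u)/u$ is nondecreasing.*
2. *As $u\to0$, $g(u)\sim u/\ln(1/u)$. Hence $g(u)=\Theta(u/\ln(1/u))$ on $(0,\ln2]$.*
3. *As $r\to\infty$, uniformly over $r\le N\le2^r$,*
$$r\,g\Big(\frac{\ln N}r\Big)\ge(1-o(1))\frac{\ln N}{\ln r},\qquad\Psi(N,r)\ge(1-o(1))\sqrt{\ln N}.$$

*Proof.* For $0<p<1/2$ and $a=1-2p$,
$$g'(h(p))=\frac a{\ln\frac{1+a}{1-a}}=\Big(2\sum_{j\ge0}\frac{a^{2j}}{2j+1}\Big)^{-1}.$$
This lies in $(0,1/2]$ and increases with $p$, which proves (1).

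Part (2) follows from $h(p)\sim p\ln(1/p)$ and $\ln(1/h(p))\sim\ln(1/p)$ as $p\to0$.

For (3), note that $u=(\ln N)/r\ge(\ln r)/r$. Parts (1) and (2) give $g(u)/u\ge(1-o(1))/\ln r$, which is the first inequality. The second holds because $\Psi$ is at least the geometric mean of its two terms. ∎

**Lemma D.2.** *For integers $1\le m\le r/2$, we have $\binom rm\ge e^{r\,h(m/r)}/(4m)$.*

*Proof.* A binomial variable with parameters $r$ and $m/r$ has mean $m$ and mode $m$. By Markov's inequality, it lies in $\{0,\dots,2m-1\}$ with probability at least $1/2$. Its mass at the mode, which equals $\binom rme^{-r\,h(m/r)}$, is therefore at least $1/(4m)$. ∎
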